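# Matrix weights can replace switching: a size-independent converse of the union graph criterion for undirected signed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switching multi-agent network is controllable if its union graph is controllable, but the converse fails. This paper proves a generic converse for matrix weights. We consider undirected signed topologies, each carrying one positive definite $d\times d$ weight matrix, and agents with a positive definite coupling gain and a complete control input. Let $\delta$ be the Hautus rank deficiency of the union graph with generic scalar weights. Firstly, if $d\ge\min\{2^\delta,32\delta^9+2\}$, then for almost all weights the union graph and the switching network have the same controllable subspace, which is determined explicitly. This threshold depends neither on the number of agents nor on the number of topologies. In particular, $2\times2$ weights suffice whenever the scalar union graph has simple spectrum. Secondly, we construct networks that need $d\ge\delta+1$, so the optimal threshold is polynomial in $\delta$. Finally, the converse is extended to generic heterogeneous agent types and to observability.

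## 1. Introduction

The controllability of leader-follower networks has been studied since Tanner [1]. Equitable partitions are the best known graphical obstruction, both for scalar weights [2] and for matrix weights [3]. Zhao, Ji, Liu and Lin [4] extended this obstruction to matrix-weighted signed networks with switching topologies and heterogeneous agents. They proved that controllability of the union graph implies that of the switching network, and showed by example that the converse is false. It is natural to ask how much of this advantage of switching survives when the weight matrices are in general position.

If every edge has its own free scalar weight, the union graph decides structural controllability [5]. The difficulty arises when many edges share a weight, as in the examples of [4]. A parameter then enters with high rank, whereas the usual graphical criteria rely on rank-one dependence; see [6, 7]. The recent work [8] treats strong structural controllability of matrix-weighted networks, which is a different question.

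The closest tools come from free algebra. Klep and Volčič [9] proved that an irreducible Hermitian pencil has a simple eigenvalue at some matrix point. Helton, Klep and Volčič [10] proved that the determinant of an irreducible pencil becomes irreducible on large matrices. These results suggest a converse for large $d$. However, their size bounds are exponential in the order of the pencil (see also [11]), and the related bound for noncommutative rank [12] is linear in it. Here that order is the number of agents, while the state dimension of an agent is fixed. A useful threshold must therefore not grow with the network.

We work with undirected topologies, one weight matrix per topology, a positive definite gain $BK$ and an invertible input matrix $C$. The contributions are as follows.

(1) For $d\ge\min\{2^\delta,32\delta^9+2\}$ and almost all weights, the controllable subspaces of the union graph and of the switching network coincide and are computed exactly (Theorem 2). To our knowledge, no size-independent threshold was known.

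(2) Two dimensions suffice if the scalar union graph has simple spectrum, or becomes controllable with one more input. A graphical bound on $\delta$ is also given (Corollary 1).

(3) For every $\delta\ge1$ there are arbitrarily large networks that need $d\ge\delta+1$ (Theorem 3). Our threshold is thus exact for $\delta\le1$. Its exact value for $\delta\ge2$ is left open.

(4) The converse extends to generic heterogeneous agent types and to observability (Theorems 4 and 5).

Sections 2 and 3 give the preliminaries and the model. Section 4 proves the underlying theorem on symmetric pencils. Sections 5 and 6 apply it to controllability and observability. Section 7 contains examples, and Section 8 concludes.

## 2. Notations and Preliminaries

An undirected signed graph with real edge coefficients $a_{ij}$ has the Laplacian with off-diagonal entries $-a_{ij}$ and diagonal entries $\sum_j|a_{ij}|$. This matrix is positive semidefinite. The words *generic* and *almost all* mean outside a proper algebraic subset. The cyclic subspace of a vector $\psi$ under an operator $\Theta$ is $\operatorname{span}\{\psi,\Theta\psi,\dots\}$.

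We use the following standard facts; see [13] for (a) and [14, Chapter II] for (c) and (d).

**Lemma 1.**

(a) The controllable subspace of a continuous-time switched linear system is the smallest subspace that contains the input directions and is invariant under every mode.

(b) If $S$ is real symmetric, the orthogonal complement of the controllable subspace of $(S,M)$ is spanned by the eigenvectors of $S$ in $\ker M^T$.

(c) If an eigenvalue $\lambda$ of an analytic Hermitian family $S$ has locally constant multiplicity, then $\lambda'=\psi^*S'\psi$ for every unit eigenvector $\psi$.

(d) Let $1$ be a semisimple eigenvalue of $S$ with spectral projection $P$, and suppose $PS'P=0$. Let $P_\varepsilon$ be the spectral projection of $S+\varepsilon S'$ for the eigenvalues near $1$. Then $P_\varepsilon\to P$ and
$$\varepsilon^{-2}(S+\varepsilon S'-I)P_\varepsilon\to PS'(I-S)^{-1}S'P,$$
where the inverse is taken on $\ker P$.

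## 3. Matrix-Weighted Signed Networks and Their Union Graph

Let $G_1,\dots,G_t$ be undirected signed graphs on $n$ agents, with Laplacians $L_1,\dots,L_t$. An edge that occurs in several graphs has the same sign in each. An edge of $G_c$ with coefficient $a_{ij}$ receives the matrix weight $a_{ij}W_c$, where $W_c\succ0$ is $d\times d$. The columns of $M$ are the coordinate vectors of the leaders. Following [4], the switching network is
$$\dot x=(I\otimes A-L_\sigma\otimes BKW_\sigma)x+(M\otimes C)y,\tag{1}$$
where $\sigma$ is the switching signal, and its union graph is
$$\dot x=\Big(tI\otimes A-\sum_{c}L_c\otimes BKW_c\Big)x+(M\otimes C)y.\tag{2}$$

Throughout, $A\in\mathbb R^{d\times d}$ is arbitrary, $BK$ is symmetric positive definite, and $C$ is invertible. The last condition is the *complete control input* of [4].

**Definition 1.** Let $\mathcal V\subseteq\mathbb R^n$ be the smallest subspace that contains $\operatorname{im}M$ and is invariant under all $L_c$. The *deficiency* of the network is
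$$\delta=\min_{w_1,\dots,w_t>0}\ \max_{\lambda}\ \dim\Big\{\xi\in\mathcal V:\ \sum_cw_cL_c\xi=\lambda\xi,\ M^T\xi=0\Big\}.$$
We put $D(\delta)=\min\{2^\delta,\,32\delta^9+2\}$.

**Remark 1.** Both $\mathcal V$ and $\delta$ depend only on the scalar graphs and the leaders. The deficiency is measured one eigenvalue at a time, so it can equal one while a fixed fraction of all modes is uncontrollable (Example 2).

## 4. Symmetric pencils and invariant subspaces

In this section $L_1,\dots,L_t$ are real symmetric $N\times N$ matrices with $\sum_cL_c\succ0$. A subspace is *invariant* if it is invariant under every $L_c$.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal H_k$ be the space of $t$-tuples of Hermitian $k\times k$ matrices over $\mathbb F$. We call $k$ the *level*. The tuple of identity matrices is $\mathbf I$. For any tuple $Z$ of matrices of equal size, put
$$L(Z)=\sum_cZ_c\otimes L_c .$$
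A vector $\psi\in\mathbb F^k\otimes\mathbb F^N$ has *components* $\psi_1,\dots,\psi_k\in\mathbb F^N$. For a subspace $T\subseteq\mathbb F^N$, let $T^k$ consist of the vectors with all components in $T$.

For $X\in\mathcal H_k$, let $P_X$ be the orthogonal projection onto $E(X)=\ker(I-L(X))$. Put
$$F_T(X)=E(X)\cap T^k,\qquad \delta_k(T)=\min_{X\in\mathcal H_k}\max_\lambda\dim\big(\ker(\lambda I-L(X))\cap T^k\big).$$
The minimum is attained by almost all $X$. Indeed, after complexification, the pairs $(\lambda,X)$ where the dimension is at least $m\geq1$ form an algebraic set that is finite over the $X$-space. Its projection is therefore algebraic.

### 4.1. Factors of the determinant

Polynomials on $\mathcal H_k$ have complex coefficients and are extended to its complexification. A *factor at level $k$* is a divisor $f$ of $p_k(X)=\det(I-L(X))$ with $f(0)=1$. For $j\le k$, its restriction $f^{(j)}(X)=f(X\oplus0)$ is a factor at level $j$.

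A *zero* of $f$ always means a zero $X\in\mathcal H_k$. Its *multiplicity* is that of the root $s=1$ of $f(sX)$. All roots of $f(sX)$ are real, being reciprocals of eigenvalues of $L(X)$.

Call $X\in\mathcal H_k$ *regular* if the squarefree part of $p_k$ has full degree and distinct roots along the line $sX$. Almost all $X$ are regular. At a regular point, $L(X)$ is invertible and its eigenvalues have locally constant multiplicities. A regular zero of $p_k$ is a zero of exactly one irreducible factor, with multiplicity one.

Every irreducible factor has a zero on every regular line. Hence its regular zeros are Zariski dense in its complex zero set.

**Definition 2.** A factor has *order $m$ for $T$* if $\dim F_T(X)\ge m$ at each of its zeros.

**Lemma 2.** Let $f$ be a factor at level $r$, and let $m\ge1$.

(a) If $k+l=r$, then $f(X\oplus Y)=f^{(k)}(X)f^{(l)}(Y)$. If $f$ is nonconstant, or has order $m$ for $T$, the same holds for its restrictions.

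(b) $\delta_r(T)\ge m$ if and only if some irreducible factor at level $r$ has order $m$ for $T$. In particular, $\delta_r(T)$ is nonincreasing in $r$.

(c) If $f$ is squarefree of order $m$ for $T$, then $\dim F_T(X)\ge em$ at a zero of multiplicity $e$.

*Proof.* (a) Since $f(X\oplus Y)$ divides $p_k(X)p_l(Y)$, it equals $f(X\oplus0)f(0\oplus Y)$. The connected group $SO(r)$ permutes the finitely many factors by conjugation, so it fixes each of them (compare [10, Lemma 2.1]). Hence $f(0\oplus Y)=f(Y\oplus0)$.

As $L(\mathbf I)$ is invertible, $f(s\mathbf I)=f^{(1)}(s,\dots,s)^r$ has degree $\deg f$. So the restrictions of a nonconstant factor are nonconstant. The order is inherited because $F_T(X\oplus0)=F_T(X)\oplus0$.

(b) The condition $\dim F_T(X)\ge m$ defines a complex algebraic subset of $\{p_r=0\}$. If $\delta_r(T)\ge m$, this subset meets every regular line. It then has codimension one and contains a component of $\{p_r=0\}$. Conversely, an irreducible factor has a zero on every regular line. Monotonicity follows from (a).

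(c) For regular $X'$ near $X$, the polynomial $f(sX')$ has $e$ distinct roots near $1$. They give $e$ mutually orthogonal $m$-dimensional spaces of eigenvectors in $T^r$. Let $X'\to X$ and take a convergent subsequence of their sums. ∎

### 4.2. Doubling the dimension

The next lemma describes the constraint placed on an eigenvector when a second block is weakly attached.

**Lemma 3.** Let $f$ be a factor at level $k+l$ of order $m$ for $T$. Let $X$ be a zero of $f^{(k)}$, let $Y\in\mathcal H_l$, and let $Z$ be a tuple of $l\times k$ matrices over $\mathbb F$. Assume that either

(i) $I-L(Y)$ is invertible, or

(ii) $X$ has multiplicity one and $f^{(l)}(Y)\ne0$.

Then there is an $m$-dimensional subspace of $F_T(X)$ whose vectors $\psi$ satisfy
$$L(Z)\psi\in(I-L(Y))T^l.\tag{3}$$
In particular, these vectors satisfy $P_YL(Z)\psi=0$.

*Proof.* Along a sequence $\varepsilon\to0$, choose regular points
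$$W_\varepsilon=\begin{pmatrix}X&\varepsilon Z^*\\ \varepsilon Z&Y\end{pmatrix}+O(\varepsilon^2).$$
The polynomial $f(sW_\varepsilon)$ has a root $1/\lambda_\varepsilon\to1$. So $L(W_\varepsilon)$ has $m$ orthonormal eigenvectors in $T^{k+l}$ with eigenvalue $\lambda_\varepsilon$. Each of them, written $(\psi_\varepsilon,\chi_\varepsilon)$, satisfies
$$(\lambda_\varepsilon I-L(Y))\chi_\varepsilon=\varepsilon L(Z)\psi_\varepsilon+O(\varepsilon^2).$$
It suffices to show that $\chi_\varepsilon=O(\varepsilon)$. We can then divide by $\varepsilon$ and pass to a subsequence along which all $\psi_\varepsilon$ and $\chi_\varepsilon/\varepsilon$ converge. Under (i) the bound is immediate.

Under (ii), $W_0=X\oplus Y$ is a zero of $f$ of multiplicity one. The root near $1$ therefore defines an analytic eigenvalue $\lambda(W)$ near $W_0$. Let $h(W)$ be its derivative in the direction $0\oplus\mathbf I$. At regular points, Lemma 1(c) gives
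$$h(W)=\chi^*L(\mathbf I)\chi\ge0$$
for every unit eigenvector $(\psi,\chi)$. So $h\geq0$ near $W_0$.

By Lemma 2(a), $\lambda(X\oplus(Y+\tau\mathbf I))=1$ for small $\tau$, so $h(W_0)=0$. A smooth nonnegative function vanishes to second order at a zero. Thus $h(W_\varepsilon)=O(\varepsilon^2)$, and $L(\mathbf I)\succ0$ gives $\chi_\varepsilon=O(\varepsilon)$. ∎

**Remark 2.** If $Y=Y_1\oplus\dots\oplus Y_r$ and $Z$ is the stack of $Z_1,\dots,Z_r$, then (3) holds for all the pairs $(Y_j,Z_j)$ simultaneously.

**Lemma 4.** If $\delta_{2k}(T)=\delta_k(T)\ge1$, then $T$ contains a nonzero invariant subspace.

*Proof.* Let $m$ be the common value, and let $f$ be an irreducible factor at level $2k$ of order $m$ for $T$. Choose a regular $X\in\mathcal H_k$ attaining $\delta_k(T)$. Let $\Lambda$ be the set of eigenvalues $\lambda$ of $L(X)$ with $f^{(k)}(X/\lambda)=0$. It is nonempty. Put
$$\mathcal N=\bigoplus_{\lambda\in\Lambda}F_T(X/\lambda).$$

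For $\lambda\in\Lambda$, Lemma 2(c) at $(X/\lambda)\oplus0$ shows that $X/\lambda$ has multiplicity one and that $\dim F_T(X/\lambda)=m$. The subspace in Lemma 3(ii) is therefore all of $F_T(X/\lambda)$. Hence (3) holds for every $\psi\in\mathcal N$, every $Z$, and every $Y\in\mathcal H_k$ with $f^{(k)}(Y)\neq0$.

Taking $Y=X/\lambda'$ for an eigenvalue $\lambda'\notin\Lambda$ shows that $L(Z)\psi$ is orthogonal to that eigenspace. Taking $Y=sX$ for generic $s$ gives $(I-sL(X))^{-1}L(Z)\psi\in T^k$. Its residues show that every spectral projection of $L(Z)\psi$ lies in $T^k$. Thus $L(Z)\mathcal N\subseteq\mathcal N$ for all $Z$.

Choosing matrix units for $Z$, we see that the components of the vectors of $\mathcal N$ span a nonzero invariant subspace of $T$. ∎

### 4.3. A polynomial bound

Iterating Lemma 4 gives the threshold $2^\delta$. For a polynomial threshold, we show that multiplicities can be divided by $e$ at the cost of dividing the level by a fixed power of $e$.

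In Lemmas 5–7 we take $\mathbb F=\mathbb C$, so factors are defined on all tuples of complex square matrices. Put $R(X)=(I-L(X))^{-1}$. Let $\mathcal S_k$ be the span of the $N\times N$ blocks of all $R(X)$ at level $k$. Equivalently, it is the span of the blocks of all powers of all $L(X)$. It is closed under adjoints and increases with $k$. It contains $I$, every $L_c$, and the blocks of every $P_X$ with $X\in\mathcal H_k$.

A factor $f$ is a *denominator* of $\xi\in\mathbb C^N$ if $f(X)R(X)(I\otimes\xi)$ is a polynomial. The least denominator at level $k$ is written $q_k[\xi]$. Clearly $q_k[\xi]$ divides $q_r[\xi]^{(k)}$ for $k\le r$.

**Lemma 5.**

(a) $\mathcal S_l\mathcal S_k\subseteq\mathcal S_{k+l}$.

(b) If $f$ is a denominator of $\xi$ at level $k+l$, then $f^{(l)}$ is a denominator of every vector of $\mathcal S_k\xi$.

(c) For $\xi\ne0$, the factor $q_k[\xi]$ is nonconstant, squarefree and of order one for $\mathcal S_k\xi$. At a generic zero $X$ of any of its irreducible factors, $P_X(I\otimes\xi)\ne0$.

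*Proof.* For generic $X$, the matrix $L(X)^{-1}R(X)$ is a polynomial in $L(X)$. Hence $\mathcal S_k\subseteq\sum_cL_c\mathcal S_k$.

Let $W=\left(\begin{smallmatrix}X&0\\ Z&Y\end{smallmatrix}\right)$. The lower left part of $R(W)$ is $R(Y)L(Z)R(X)$. Choosing matrix units for $Z$ gives $\mathcal S_lL_c\mathcal S_k\subseteq\mathcal S_{k+l}$, which proves (a).

The polynomial $f(W)$ divides $p_k(X)p_l(Y)$, so it does not depend on $Z$ and equals $f^{(k)}(X)f^{(l)}(Y)$. For fixed generic $X$, it follows that $f^{(l)}(Y)R(Y)L(Z)R(X)(I\otimes\xi)$ is polynomial in $Y$. This proves (b).

For (c), $R(s\mathbf I)(I\otimes\xi)$ has a pole, so $q_k[\xi]$ is nonconstant. At a generic zero $X$ of one of its irreducible factors, the numerator does not vanish. So $R(sX)(I\otimes\xi)$ has a pole at $s=1$ whose order is the exponent of that factor. Since $L(X)$ is Hermitian, this pole is simple, with residue $-P_X(I\otimes\xi)$. The columns of the residue lie in $F_{\mathcal S_k\xi}(X)$. Nonvanishing of this space is an algebraic condition, so it extends to all zeros. ∎

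**Lemma 6.** Let $X\in\mathcal H_k$ and $\psi\in E(X)$. Let $f$ be a denominator at level $k+l$ of all components of $\psi$. Suppose that $f^{(k)}(sX)$ vanishes to order at most $e$ at $s=1$. Then the cyclic subspace of $\psi$ has dimension at most $e$ under every operator
$$\Theta=P_XL(Z')R(Y)L(Z)P_X,\tag{4}$$
where $Y$ has level $l$ and $R(Y)$ exists, and under every limit of such operators.

*Proof.* Put $W_\varepsilon=\left(\begin{smallmatrix}X&\varepsilon Z'\\ \varepsilon Z&Y\end{smallmatrix}\right)$ and $\Psi=(\psi,0)$. The vector $f(sW_\varepsilon)R(sW_\varepsilon)\Psi$ is polynomial in $s$. For small $\varepsilon$, the polynomial $f(sW_\varepsilon)$ has at most $e$ roots near $1$, counted with multiplicity.

Let $P_\varepsilon$ be the spectral projection of $L(W_\varepsilon)$ for the eigenvalues near $1$. Then the minimal polynomial of $P_\varepsilon\Psi$ under $L(W_\varepsilon)$ has degree at most $e$. So its cyclic subspace under $\varepsilon^{-2}(L(W_\varepsilon)-I)P_\varepsilon$ has dimension at most $e$.

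By Lemma 1(d), this operator tends to $\Theta\oplus0$, and $P_\varepsilon\Psi\to\Psi$. Linear dependence is preserved under limits. ∎

Write $\mu(f)$ for the largest exponent of an irreducible factor of $f$.

**Lemma 7.** Let $\xi\ne0$, let $h\ge0$ be an integer, and let $l\ge2^{8h+4}$ be a power of two. If $\mu(q_l[\xi]^{(1)})<2^{h+1}$, then $\mathcal S_l\xi$ contains a nonzero invariant subspace.

*Proof.* We use induction on $h$ and write $q_j=q_j[\xi]$. Put $\kappa=l/16$. For $0\le i\le h$, define
$$k_i=\kappa/2^i,\qquad j_i=9\kappa+k_0+\dots+k_{i-1},\qquad e_i=\mu\big(q_{j_i}^{(k_i)}\big).$$
Then $j_i\le11\kappa$. Restricting to level one and using Lemma 2(a) gives $1\le e_i<2^{h+1}$.

*Case 1: $e_0=1$.* This case includes $h=0$. Let $Y\in\mathcal H_\kappa$ be regular, and let $\chi\in E(Y)$ have its components in $\mathcal S_{3\kappa}\xi$. By Lemma 5(b), these components have the denominator $q_{9\kappa}^{(6\kappa)}$, whose restriction to level $\kappa$ is squarefree. So Lemma 6 applies at $Y$ with $e=1$ and an attached block of level $5\kappa$.

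Since $P_Y=P_YL(Y)=L(Y)P_Y$, the span of the operators (4) at $Y$ contains $P_YaP_Y$ for every matrix $a$ with blocks in $\mathcal S_{5\kappa}$. Hence
$$P_Ya\chi\in\mathbb C\chi\quad\text{for every such }a.\tag{5}$$

Choose a regular zero $X$ of $q_\kappa$ and a nonzero $\psi\in F_{\mathcal S_\kappa\xi}(X)$. Put
$$S=\sum_\nu\mathcal S_{2\kappa}\psi_\nu\subseteq\mathcal S_{3\kappa}\xi .$$
Lemma 5(c), applied to a nonzero component of $\psi$, gives $\delta_{2\kappa}(S)\ge1$.

Now let $Y\in\mathcal H_\kappa$ be regular, and let $\chi,\chi'\in F_S(Y)$ with $\chi\ne0$. Write $\chi=a\psi$ and $\chi'=b\psi$, where $a$ and $b$ have blocks in $\mathcal S_{2\kappa}$. By (5) at $X$, we have $P_Xa^*a\psi=\gamma\psi$, and $\gamma=\|\chi\|^2/\|\psi\|^2>0$. By (5) at $Y$,
$$\chi'=P_Yb\psi=\gamma^{-1}P_Y(bP_Xa^*)\chi\in\mathbb C\chi .$$
Thus $\delta_\kappa(S)\le1$. So $\delta_\kappa(S)=\delta_{2\kappa}(S)=1$, and Lemma 4 gives a nonzero invariant subspace of $S$.

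*Case 2: $e_0\ge2$.* Since $e_h<2^{h+1}$, there is a first $i<h$ with $e_{i+1}<2e_i$. Put
$$e=e_i,\qquad\alpha=\lfloor\log_2e\rfloor,\qquad k=k_{i+1},\qquad r=2^{\alpha+2},\qquad l'=k/r .$$
Then $e\geq2^{i+1}$, so $i+1\le\alpha\le h$. Also $e_{i+1}<r$, and $l'$ is a power of two with
$$l'\ge l\,2^{-2\alpha-6}\ge2^{8(h-\alpha)+4}.\tag{6}$$

Let $g$ be an irreducible factor at level $2k=k_i$ such that $g^e$ divides $q_{j_i}^{(2k)}$. It has order one for $S=\mathcal S_{j_i}\xi$. The power $(g^{(k)})^e$ divides $q_{j_{i+1}}^{(k)}$ and $e_{i+1}<2e$, so $g^{(k)}$ is squarefree. Fix a regular zero $X$ of $g^{(k)}$. It has multiplicity one. Put $U=F_S(X)$.

Call an operator $\Gamma=P_YL(Z)P_X$ a *test* if $Y\in\mathcal H_{l'}$ and $g^{(l')}(Y)\ne0$. Since $2k=k+rl'$, Lemma 3(ii) and Remark 2 show that any $r$ tests have a common nonzero null vector in $U$. We claim that all tests together have one.

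Suppose not. Then we can choose tests $\Gamma_1,\dots,\Gamma_r$ in turn, each of which strictly reduces the common kernel in $U$. Let $\Pi_j$ be the orthogonal projection of $E(X)$ onto the common kernel of $\Gamma_1,\dots,\Gamma_j$, with $\Pi_0=I$. None of the maps $\Pi_{j-1}-\Pi_j$ vanishes on $U$. So for generic $\psi\in U$, the $r$ vectors $(\Pi_{j-1}-\Pi_j)\psi$ are nonzero and mutually orthogonal.

For $\tau>0$, put $\Theta_\tau=\sum_j\tau^j\Gamma_j^*\Gamma_j$. We have $(1-s)R(sY)\to P_Y$ as $s\to1$. Hence $\Theta_\tau$ is a limit of operators (4) whose attached block has level $rl'=k$. By Lemma 5(b), the components of $\psi$ have the denominator $q_{j_{i+1}}^{(2k)}$. Lemma 6 therefore bounds the dimension of the cyclic subspace of $\psi$ under $\Theta_\tau$ by $e_{i+1}<r$.

On the other hand, on $E(X)$,
$$(I+\tau^{-j-1/2}\Theta_\tau)^{-1}\to\Pi_j\qquad(\tau\to0,\ 0\le j\le r).$$
For small $\tau$, the cyclic subspace thus contains vectors close to all $r$ vectors $(\Pi_{j-1}-\Pi_j)\psi$. This contradiction proves the claim.

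Let $\psi\in U$ be nonzero and annihilated by all tests. Choose $c$ and $\nu$ with $\xi'=L_c\psi_\nu\ne0$. Taking matrix units for $Z$ gives $P_Y(I\otimes\xi')=0$ whenever $g^{(l')}(Y)\ne0$. By Lemma 5(c), $q_{l'}[\xi']$ divides $g^{(l')}$. Since $(g^{(1)})^e$ divides $q_l^{(1)}$,
$$\mu\big(q_{l'}[\xi']^{(1)}\big)<2^{h+1}/e\le2^{h-\alpha+1}.$$
By (6) and the induction hypothesis, $\mathcal S_{l'}\xi'$ contains a nonzero invariant subspace. Finally, $\mathcal S_{l'}\xi'\subseteq\mathcal S_{l'+1+j_i}\xi\subseteq\mathcal S_l\xi$. ∎

**Theorem 1.** Let $\mathbb F=\mathbb R$. Suppose that $T$ contains no nonzero invariant subspace and that $\delta_1(T)\le\delta$. Then $\delta_d(T)=0$ for every $d\ge D(\delta)$.

*Proof.* By Lemmas 2(b) and 4, a positive value of $\delta_k(T)$ strictly decreases when $k$ is doubled. This settles $d\ge2^\delta$.

Now let $\delta\ge1$, $h=\lfloor\log_2\delta\rfloor$, $l=2^{8h+4}$ and $k=1+\delta l$. Then $2k\le32\delta^9+2$. Suppose that $\delta_{2k}(T)\ge1$.

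The real form of a complex Hermitian tuple $X$ of level $k$ is unitarily equivalent to $X\oplus\overline X$. Since the $L_c$ and $T$ are real, $L(X)$ has an eigenvector in $T_{\mathbb C}^k$. Thus $\delta_k(T_{\mathbb C})\ge1$ over $\mathbb C$. Let $f$ be an irreducible factor at level $k$ of order one for $T_{\mathbb C}$. Choose a zero $x$ of $f^{(1)}$ with $\dim F_{T_{\mathbb C}}(x)\le\delta$.

Consider the linear conditions $R(Y)L(Z)\psi\in T_{\mathbb C}^l$, where $Y\in\mathcal H_l$ and $R(Y)$ exists. By Lemma 3(i) and Remark 2, any $\delta$ of them have a common nonzero solution in $F_{T_{\mathbb C}}(x)$. This space has dimension at most $\delta$, so all of them have a common nonzero solution $\psi$.

Choose $\xi=L_c\psi\ne0$. Hermitian tuples are Zariski dense, so $\mathcal S_l\xi\subseteq T_{\mathbb C}$. By Lemma 5(c), $q_l[\xi]$ is squarefree of order one for $T_{\mathbb C}$. Lemma 2(c), applied at $x'\oplus0$ for generic zeros $x'$ of $q_l[\xi]^{(1)}$, gives
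$$\mu(q_l[\xi]^{(1)})\le\delta<2^{h+1}.$$
By Lemma 7, $T_{\mathbb C}$ contains a nonzero invariant subspace. The real and imaginary parts of its vectors span one in $T$, a contradiction. ∎

## 5. Controllability of the union graph

### 5.1. The case of identical agents

**Theorem 2.** Under the assumptions of Section 3, let $d\ge D(\delta)$. For almost all $W_1,\dots,W_t\succ0$, systems (1) and (2) both have the controllable subspace $\mathcal V\otimes\mathbb R^d$. In particular, the following are equivalent:

(a) the switching network is controllable for some weights;

(b) the union graph is controllable for almost all weights;

(c) $\mathcal V=\mathbb R^n$.

*Proof.* The subspace $\mathcal V\otimes\mathbb R^d$ contains the input directions and is invariant under every mode. The state matrix of (2) is the sum of the modes. By Lemma 1(a), the controllable subspaces satisfy
$$\mathcal W_{(2)}\subseteq\mathcal W_{(1)}\subseteq\mathcal V\otimes\mathbb R^d .$$
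The Kalman matrix of (2) is polynomial in the weights, so it suffices to find one choice of weights that gives equality.

We may take $A=0$: multiplying all weights by a large scalar and rescaling time makes $A$ arbitrarily small, and a small perturbation cannot lower the Kalman rank. The similarity $I\otimes(BK)^{1/2}$ then reduces the problem to $BK=I$. The input directions are $\operatorname{im}M\otimes\mathbb R^d$. By Lemma 1(b), we need weights for which $\sum_cL_c\otimes W_c$ has no eigenvector in $(\mathcal V\cap\ker M^T)\otimes\mathbb R^d$.

An invariant subspace of $\ker M^T$ is orthogonal to $\mathcal V$. Hence $\mathcal V\cap\ker M^T$ contains no nonzero invariant subspace. Write $\mathcal V=\mathcal V_0\oplus\mathcal V_+$ orthogonally, where $\mathcal V_0$ is the common kernel of the $L_c$ in $\mathcal V$. Then $\mathcal V_0\cap\ker M^T=0$.

Since $L_c\succeq0$ and $W_c\succ0$, the kernel of $\sum_cL_c\otimes W_c$ in $\mathcal V\otimes\mathbb R^d$ is $\mathcal V_0\otimes\mathbb R^d$. So the eigenvalue zero is no obstruction.

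On $\mathcal V_+$ we have $\sum_cL_c\succ0$. The subspace $T=\mathcal V_+\cap\ker M^T$ satisfies $\delta_1(T)\le\delta$, so Theorem 1 gives $\delta_d(T)=0$. This value is attained by almost all symmetric tuples, and hence by a positive definite one. ∎

**Remark 3.** The subspace $\mathcal V$ is found in at most $n$ rounds of multiplication by the $L_c$. If a partition is equitable for every $G_c$ and isolates each leader, then $\mathcal V$ lies in the image of its characteristic matrix. Theorem 2 thus replaces the partition bound by the exact generic subspace. It also applies to a fixed topology, by taking each $G_c$ to be a class of edges that share a weight matrix.

Recall that a vertex set is *zero forcing* if, starting from it, all vertices can be marked by repeatedly marking the only unmarked neighbor of a marked vertex.

**Corollary 1.** The conclusions of Theorem 2 hold in each of the following cases.

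(a) $d\ge2$, and for some $w_c>0$ the matrix $\sum_cw_cL_c$ has simple spectrum.

(b) $d\ge2$, and for some $w_c>0$ the pair $(\sum_cw_cL_c,M)$ becomes controllable when one input is added.

(c) $d\ge D(z)$, and the leaders together with $z$ further vertices form a zero forcing set of the union graph.

*Proof.* In (a) and (b), $\delta\le1$. In (c), the eigenvalue equations show that an eigenvector vanishing on a zero forcing set vanishes everywhere. So $\delta\le z$. ∎

For example, $d\geq2$ suffices whenever the union graph is a path or a cycle with at least one leader, whatever its length, signs and division into topologies. The next theorem shows that dependence on $\delta$ cannot be removed.

**Theorem 3.** For all integers $\delta,\ell\ge1$ there is a network with $(\delta+2)\ell+2$ agents, two leaders, unit edge coefficients, $\mathcal V=\mathbb R^n$ and deficiency $\delta$, with the following property. If $A=0$, $BK=C=I$ and $d\le\delta$, then for all weights the switching network is controllable and its union graph is not.

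*Proof.* Put $t=\delta+2$. Take leaders $p,q$ and $t$ disjoint paths on $\ell$ vertices. Call one end of each path its head. The graph $G_c$ contains all these paths, joins the head of path $c$ to $p$, and joins every other head to $q$.

Applying $L_c$ to the coordinate vector of $p$ reaches the head of path $c$. Further applications reach the vertices of that path one at a time. So $\mathcal V=\mathbb R^n$. Since each $W_c$ is invertible, the same argument shows that (1) is controllable.

The follower block of every $L_c$ is $I_t\otimes J$, where $J$ is the path Laplacian with $1$ added at the head. The tridiagonal matrix $J$ has simple eigenvalues, and its eigenvectors $\varphi$ do not vanish at the head. Let $v$ be an eigenvector of $\sum_cW_c$, and let $0\neq a\in\mathbb R^t$. Extend $a\otimes\varphi\otimes v$ by zero on the leaders. It is an eigenvector of the union graph exactly when
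$$\sum_ca_cW_cv=0,\qquad\sum_ca_c=0.\tag{7}$$
These are $d+1$ equations in $\delta+2$ unknowns, so (2) is uncontrollable if $d\le\delta$.

For $d=1$, every eigenvector vanishing on the leaders has this form. The solutions of (7) form a space of dimension $\delta$ unless all weights are equal. Hence the deficiency is $\delta$. ∎

### 5.2. The case of heterogeneous agents

Divide the agents into $s$ types, and let $\Delta_j$ be the diagonal indicator matrix of type $j$. Replace $I\otimes A$ in (1) and (2) by $\sum_j\Delta_j\otimes A_j$. Define $\mathcal V'$ and $\delta'$ as in Definition 1 from the list $L_1,\dots,L_t,\Delta_1,\dots,\Delta_s$.

**Theorem 4.** If $d\ge D(\delta')$, then for almost all $(A_1,\dots,A_s,W_1,\dots,W_t)$ the heterogeneous switching network and its union graph both have the controllable subspace $\mathcal V'\otimes\mathbb R^d$.

*Proof.* The two inclusions in the proof of Theorem 2 hold with $\mathcal V'$, so one choice of parameters giving equality is enough. Take $tA_j=-BKW_j'$ with $W'_j\succ0$. The union graph becomes (2) with $A=0$ for the enlarged list. The proof of Theorem 2 used only that the matrices in the list are positive semidefinite, so it applies. ∎

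## 6. Observability analysis

Suppose that the leaders are measured, with output $(M\otimes C)^Tx$.

**Theorem 5.** Under the assumptions of Theorem 2, for almost all weights the unobservable subspace of the union graph is $\mathcal V^\perp\otimes\mathbb R^d$. Thus the union graph is generically observable if and only if the switching network is controllable for some weights.

*Proof.* The dual system has state matrix $tI\otimes A^T-\sum_cL_c\otimes W_cBK$. Conjugation by $I\otimes BK$ brings it to the form (2), with $A$ replaced by $BKA^T(BK)^{-1}$ and $C$ by $BKC$. This conjugation preserves $\mathcal V\otimes\mathbb R^d$. Apply Theorem 2 and take orthogonal complements. ∎

## 7. Examples

In both examples $A=0$ and $BK=C=I$.

**Example 1.** Take the five-agent network of Theorem 3 with $\delta=\ell=1$. Its union graph is uncontrollable for all scalar weights. If the three weights are distinct, the followers are joined to $p$ by different weights. So no equitable partition that isolates the leaders explains this failure.

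Now take
$$W_1=\begin{pmatrix}3&0\\0&1\end{pmatrix},\qquad W_2=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad W_3=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.$$
Their sum is $\operatorname{diag}(7,5)$. An eigenvector vanishing on the leaders must therefore be $a\otimes v$, where $v$ is a coordinate vector and $a$ solves (7). The vectors $W_cv$ are $(3,0),(2,1),(2,-1)$ for the first coordinate vector, and $(0,1),(1,2),(-1,2)$ for the second. Neither triple is collinear, so (7) forces $a=0$. The union graph is controllable.

**Example 2.** Keep $\delta=1$ and let $\ell$ be arbitrary, so that there are $3\ell+2$ agents. For any scalar weights, each of the $\ell$ eigenvectors of $J$ gives an uncontrollable mode of the union graph. By Theorem 2, almost every choice of three $2\times2$ weights makes the union graph controllable, however large $\ell$ is.

## 8. Conclusion

For undirected signed networks with one weight matrix per topology, a positive definite coupling gain and a complete control input, the union graph criterion was shown to be generically necessary as well as sufficient once $d\ge\min\{2^\delta,32\delta^9+2\}$. This threshold is independent of the size of the network, and no general threshold can be smaller than $\delta+1$. The common controllable subspace was identified, and the result was extended to generic heterogeneous types and to observability. It remains open whether $\delta+1$ always suffices. Directed topologies are also open, since the proofs rely on the symmetry of the Laplacians.
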